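# The Exact Cost of Personalized Differential Privacy for High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Boenisch, Naidu and Ziani give each data point its own privacy level $\varepsilon_i$ in Ridge regression by weighting it in proportion to $\varepsilon_i$ and adding noise to the weighted solution. We ask how much of that noise is needed, and we determine the answer including its leading constant. For $n$ points in the unit ball of $\mathbb R^d$ and regularization $\lambda$, the minimax root mean squared error for releasing this solution under personalized pure differential privacy is, in high dimension,
$$\big(c(\tau)+o(1)\big)\frac{\kappa\,d}{\lambda\sum_i\varepsilon_i},\qquad \tau=\sqrt{1-n^{-2/d}}.$$
Here $\kappa$ is an explicit function of $\lambda$ that gives the sharp sensitivity of Ridge regression. The explicit function $c$ rises from $0.402$ to $2$ and changes form at $n=(5/4)^{d/2}$. The best data-independent noise always has constant $2$. Output perturbation is therefore asymptotically optimal only when $n$ is super-exponential in $d$. For polynomial $n$, its mean squared error is $24.7$ times too large even after perfect calibration. Every constant above the optimal one can be attained in polynomial time.

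## 1 Introduction

Differential privacy (DP) [13] limits what a released model can reveal about any one training point. Personalized DP [2, 21] lets this limit differ between points. For Ridge regression, Acharya et al. [1] achieve it with an algorithm called PDP-OP. It minimizes a loss in which point $i$ has weight proportional to $\varepsilon_i$, and then adds noise with density proportional to $e^{-\eta\|z\|}$. The size of the noise is inversely proportional to the total budget $S=\sum_i\varepsilon_i$.

Constant factors therefore have a direct meaning. An algorithm with five times less error could instead divide everyone's $\varepsilon_i$ by five. The comparison between re-weighting and sub-sampling in [1] is itself about a constant, roughly 20 percent of the loss. That comparison holds the perturbation step fixed, and so leaves open how much this step loses.

In this paper, we find the least error with which any personalized-DP algorithm can release the weighted Ridge solution in high dimension. The answer depends on the budgets through $S$, as PDP-OP suggests. It also depends on the *number of data points*. Data-independent noise has to guard against a data point lying in the direction of the noise, but $n$ points cannot come close to most directions unless $n$ is enormous. We show that this can be exploited under pure DP, with no failure probability, and we determine by exactly how much.

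Our contributions are as follows:

- We give a new algorithm for personalized private Ridge regression in Section 3. Its core is an averaging mechanism whose density is defined through a semidefinite program.
- We compute the sharp sensitivity of weighted Ridge regression and prove privacy in Section 3.1. We prove finite-sample accuracy bounds in Section 3.2.
- We prove matching lower bounds for every growth rate of $n$ in Section 3.3. When privacy noise dominates sampling error, we also show that the weights of [1] are optimal for estimating the population model.
- We evaluate the resulting constants in Section 4.

## 2 Preliminaries and Related Work

**Personalized Privacy.** The privacy levels $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ are public, and all norms are Euclidean.

**Definition 2.1** ([2, 21]). An algorithm $M$ is $\varepsilon$-PDP if $\Pr[M(D)\in O]\le e^{\varepsilon_i}\Pr[M(D')\in O]$ for every $i$, every event $O$, and all datasets $D,D'$ that differ only in point $i$.

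Levels add under adaptive composition. Changing a set of points costs the sum of their levels. We write $\mathrm{Lap}(b)$ for the law on $\mathbb R^d$ with density proportional to $e^{-\|z\|/b}$. Its second moment is $d(d+1)b^2$. Adding it to a statistic is $\varepsilon$-PDP if each point $i$ can move the statistic by at most $b\varepsilon_i$.

For bounded scalar means, weighted estimators are optimal up to a constant factor [10] (see also [14]). Dong and Ge [12] treat Gaussian means. Cyffers and Ziani [11] compare weighting with thresholding, and note that no optimal personalized estimator is known for linear regression.

**Private Empirical Risk Minimization.** PDP-OP builds on the output perturbation of Chaudhuri et al. [9]. With a common privacy level, packing arguments give the order $d/(n\varepsilon)$ for vector averages and for strongly convex problems [6, 17], but leave the constant open. Exact optimality is known for scalar additive noise [15] and for unbiased vector averaging in the local model [4]. We know of no published result that determines the high-dimensional constant over all centrally private algorithms, even for equal levels.

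**Data-Dependent Noise.** Our averaging mechanism descends from the inverse sensitivity mechanism [3] and the reductions from privacy to robustness [5, 19]. These score an output by how much data must change to make it accurate, and are analyzed through the volumes of level sets. Semidefinite scores come from [18, 19]. Extending a density from well-behaved inputs to all inputs appears in [7]. Such constructions ordinarily lose a factor of two to normalization. The new ingredients here are an angular constraint in the score, a volume bound sharp enough to remove that factor, and a matching lower bound.

## 3 Algorithms and Guarantees for Optimal Private Ridge Regression

**Our Setup.** A dataset consists of records $z_i=(x_i,y_i)$, with $x_i$ in the unit ball $\mathbb B\subset\mathbb R^d$ and $|y_i|\le1$. We assume $d\ge20$. As in [1], let $w_i=\varepsilon_i/S$ and
$$\bar\theta=\arg\min_\theta\ \sum_iw_i(y_i-\theta^\top x_i)^2+\lambda\|\theta\|^2=H^{-1}\sum_iw_ix_iy_i,\qquad H=\lambda I+\sum_iw_ix_ix_i^\top .$$

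The features in [1] lie in $[0,1]^d$, but the analysis there uses only their norm. Dividing the features by $\sqrt d$ and $\lambda$ by $d$ gives our normalization. Our algorithms therefore apply to the cube, while our lower bounds concern the ball. In this normalization, the assumption-free calibration of PDP-OP adds $\mathrm{Lap}(2\kappa_{\rm OP}/(\lambda S))$, where $\kappa_{\rm OP}=1+\min(\lambda^{-1/2},\lambda^{-1})$.

Our results use the following functions of $\lambda$:
$$s_\lambda=\min(1,\sqrt\lambda),\qquad \rho=\frac{s_\lambda}{s_\lambda^2+\lambda},\qquad \alpha_0=\frac{\sqrt{1+8\rho^2}-1}{4\rho},$$
$$\kappa=(1+\rho\alpha_0)\sqrt{1-\alpha_0^2},\qquad \beta=\frac{\rho+\alpha_0}{2\rho}.$$
We also define, for $\tau\in[0,1]$,
$$c(\tau)=\sup_{t>0}\frac1t\ln\Big(\sqrt{1+2\tau t+t^2}+\tau t\Big),\qquad\text{and}\qquad \tau_{n,d}=\sqrt{1-(nd^2)^{-2/(d-1)}}.$$

**Our Main Algorithm.** The main step is to release a weighted average $\bar h=\sum_iw_ih_i$ of vectors $h_i\in\mathbb B$. Fix $\tau\in[\tau_{n,d},1]$ and put
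$$a_i=\frac{\varepsilon_i}{1+16/d},\qquad m=d+2+\sqrt d,\qquad r=c(\tau)\,m .$$

We would like to add noise with density proportional to $\min\{1,(r/\|z\|)^m\}$ to $\sum_ia_ih_i$. This density satisfies the privacy constraints whenever, under both datasets, the noise direction has inner product at most $\tau$ in absolute value with every $h_i$. The remaining directions are rare, and we repair the density there.

For $o\in\mathbb R^d$ and $\omega\in\mathbb R^n$, let $z_\omega=o-\sum_ia_i\omega_ih_i$. Think of $\omega_i$ as indicating that point $i$ is kept. Call a pair $\zeta\ge r$, $q\ge0$ *feasible* if some random vector $\omega\in\mathbb R^n$ satisfies

- **(F1)** $\mathbb E\,\omega_i^2\le\mathbb E\,\omega_i$ for all $i$;
- **(F2)** $\sum_ia_i(1-\mathbb E\,\omega_i)\le q$;
- **(F3)** $\mathbb E\|z_\omega\|^2\le\zeta^2+2\tau\zeta q+q^2$;
- **(F4)** $\mathbb E[\omega_j\langle z_\omega,h_j\rangle]\le\tau\zeta+q$ for all $j$.

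These conditions are linear in the first two moments of $\omega$, so feasibility is a semidefinite program. The score of $o$ is
$$\phi_h(o)=\min\{q+m\ln(\zeta/r):(\zeta,q)\text{ feasible}\}.$$

> **Algorithm 1: Direction-Aware Averaging**
>
> **Inputs:** $h_1,\dots,h_n\in\mathbb B$; levels $\varepsilon$; parameter $\tau$.
>
> 1. Draw $o\in\mathbb R^d$ with density proportional to $e^{-\phi_h(o)}$.
> 2. Return $\hat h=o/\sum_ia_i$.

For Ridge regression, we take one Newton step from a rough estimate, in the manner of classical one-step estimators. Nearly all of the budget goes to the gradient.

> **Algorithm 2: Personalized-DP Direction-Aware Ridge (PDP-DA)**
>
> **Inputs:** dataset $D$; levels $\varepsilon$; parameters $\tau$ and $\gamma\in(0,1/4]$.
>
> 1. Let $\tilde\theta$ be the projection of $\bar\theta+Z_1$ onto $\rho\mathbb B$, where $Z_1\sim\mathrm{Lap}(2\kappa/(\gamma\lambda S))$.
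> 2. Run Algorithm 1 with levels $(1-2\gamma)\varepsilon$ on $h_i=\big(x_i(y_i-\tilde\theta^\top x_i)+\beta\tilde\theta\big)/\kappa$. Set $\hat g=\kappa\hat h-(\lambda+\beta)\tilde\theta$.
> 3. Return $\hat\theta=\tilde\theta+H^{-1}\hat g+Z_2$, where $Z_2\sim\mathrm{Lap}(\|\hat g\|/(\gamma\lambda^2S))$.

**Remark 3.1** (Sampling $o$). Lemma A.6 implements Algorithm 1 by rejection sampling. Its expected running time is polynomial in $n^{1/\tau^2}$, $d$, $1/\min_i\varepsilon_i$ and the input length. All guarantees below hold for this implementation. Since $c$ is 2-Lipschitz, rounding $\tau$ up to a fixed positive value gives polynomial time at an arbitrarily small cost in the constant. As in [1], we assume that standard continuous distributions can be sampled exactly.

### 3.1 Privacy Guarantees

We first replace $\kappa_{\rm OP}$ by the correct constant.

**Theorem 3.2.** Changing point $i$ moves $\bar\theta$ by at most $2\kappa w_i/\lambda$. For each $\lambda$, this is attained up to a factor $1-O(w_i)$.

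The ratio $\kappa_{\rm OP}/\kappa$ tends to $4$ as $\lambda\to0$. PDP-OP can gain this factor simply by changing its noise parameter.

**Theorem 3.3.** For all positive levels $\varepsilon$, Algorithms 1 and 2 are $\varepsilon$-PDP.

*Proof Sketch.* If $h_i$ changes, setting $\omega_i=0$ turns a feasible pair $(\zeta,q)$ into a feasible pair $(\zeta,q+a_i)$. So the score changes by at most $a_i$. It remains to control the normalizing constant. The score equals a fixed radial function outside a rare set of directions, and Urysohn's inequality shows that those directions carry probability $O(1/d)$. The logarithm of the normalizing constant therefore changes by only $O(a_i/d)$. Complete proofs of both theorems are in Appendices A.2–A.4. ∎

### 3.2 Accuracy Guarantees

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Theorem 3.4.** On every input, Algorithm 1 satisfies
$$\|\hat h-\bar h\|_{L^2}\le\frac{c(\tau)\,m}{S}\Big(1+\frac{16}d\Big)\sqrt{\Big(1+\frac7d\Big)\Big(1+\frac2{\sqrt d}\Big)}.$$
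If $\gamma=\big(\frac{(1+\lambda)d}{\lambda^2S}\big)^{1/3}\le\frac14$, then on every dataset Algorithm 2 satisfies
$$\|\hat\theta-\bar\theta\|_{L^2}\le\Big(c(\tau)+O\big(\gamma+d^{-1/2}\big)\Big)\frac{\kappa d}{\lambda S},$$
with an absolute implied constant.

*Proof.* See Appendices A.3 and A.4. ∎

The factor $d/S$ is the usual price of pure DP. The factor $\kappa/\lambda$ measures how strongly one record can pull on the Ridge solution. The factor $c(\tau)$ measures how well $n$ records can cover the directions of $\mathbb R^d$. We next show that their product cannot be improved.

### 3.3 Optimality Guarantees

**Assumption 3.5.** The parameter $\lambda>0$ is fixed, $d\to\infty$, and $S/d\to\infty$. The levels satisfy $\min_i\varepsilon_i\ge e^{-o(d)}$ and $\max_i\varepsilon_i=o(d)$.

This allows very unequal levels and puts no upper limit on $n$.

**Theorem 3.6.** Under Assumption 3.5, the following hold.

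(a) Over all $\varepsilon$-PDP algorithms $M$,
$$\inf_M\sup_D\|M(D)-\bar\theta(D)\|_{L^2}=\Big(c\big(\sqrt{1-n^{-2/d}}\big)+o(1)\Big)\frac{\kappa d}{\lambda S}.$$
The minimax expected excess weighted Ridge loss is asymptotically $\lambda$ times the square of this quantity.

(b) Over $\varepsilon$-PDP algorithms of the form $\bar\theta+Z$, with $Z$ independent of the data, the same infimum is $(2+o(1))\,\kappa d/(\lambda S)$.

*Proof.* See Appendices A.5 and A.6. ∎

When $n=e^{o(d)}$, the optimal constant is $c(0)=\max_t\ln(1+t^2)/(2t)\approx0.402$. Lemma A.1 shows that $c(\tau)=2\tau$ exactly when $\tau^2\ge1/5$. So for $n\ge(5/4)^{d/2}$, the optimal mean squared error is asymptotically $1-n^{-2/d}$ times that of the best output perturbation. The two agree asymptotically if and only if $(\ln n)/d\to\infty$.

The target $\bar\theta$ is defined through the weights of [1]. The next statement does not refer to them.

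**Corollary 3.7.** Suppose Assumption 3.5 holds and $\|\varepsilon\|=o(d)$. Let the records be drawn independently from an unknown law $P$ on $\mathbb B\times[-1,1]$, with population Ridge solution $\theta_P$. Then
$$\inf_M\sup_P\|M(D)-\theta_P\|_{L^2}=\big(c(0)+o(1)\big)\frac{\kappa d}{\lambda S},$$
where the infimum is over $\varepsilon$-PDP algorithms. PDP-DA attains this bound.

For levels of constant order, this covers $d\ll n\ll d^2$. In that range, no other weighting, sub-sampling or thresholding rule can improve the leading constant.

## 4 Numerical Comparison

The numbers in this section are evaluations of our formulas. We have not run experiments.

### 4.1 Improvements over the best output perturbation

| $\tau$ | 0 | 0.1 | 0.2 | 0.3 | $1/\sqrt5$ | 1 |
|---|---|---|---|---|---|---|
| $(\ln n)/d$ | 0 | 0.005 | 0.020 | 0.047 | 0.112 | $\infty$ |
| $c(\tau)$ | 0.402 | 0.473 | 0.559 | 0.666 | 0.894 | 2 |
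| Gain in mean squared error | 24.7 | 17.8 | 12.8 | 9.0 | 5 | 1 |

*Table 1: Limiting constants from Theorem 3.6.*

For averaging, much of the gain appears at finite sizes. With $n=10^6$ and $d=1000$, we have $\tau_{n,d}\approx0.232$. Theorem 3.4 then bounds the error of Algorithm 1 by $0.65\,d/S$, against $2d/S$ for $\mathrm{Lap}(2/S)$.

### 4.2 Comparison to Acharya et al.

| $\lambda$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\kappa_{\rm OP}$ | 11 | 4.16 | 2 | 1.1 |
| $\kappa$ | 3.23 | 1.56 | 1.10 | 1.004 |
| Error of PDP-OP divided by the optimum | 16.9 | 13.2 | 9.0 | 5.4 |

*Table 2: The last row gives limiting ratios of root mean squared errors when $n=e^{o(d)}$.*

The improvement from $\kappa_{\rm OP}$ to $\kappa$ holds at every sample size. The last row is asymptotic, and is not a prediction for the small datasets used in [1].

## 5 Conclusion and Future Work

We determined the high-dimensional cost of personalized pure DP for Ridge regression, for every growth rate of the sample size. The dependence of PDP-OP's noise on the total budget is optimal. Its constant can be improved first by using the sharp sensitivity, and then by letting the noise depend on the data in a small set of directions.

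Our sampler runs in polynomial time but is not practical, and a faster one would be useful. We also leave open the exact constant for features restricted to the cube, and the population risk when sampling error and privacy noise are comparable.

## Appendix A: Proofs of the Main Results

### A.1 Preliminaries

**Lemma A.1.** The function $c$ is nondecreasing and 2-Lipschitz, and $c(0)>0.4$. Moreover, $c(\tau)=2\tau$ if and only if $\tau^2\ge1/5$.

*Proof.* Let $R=\sqrt{1+2\tau t+t^2}\ge1$. The $\tau$-derivative of $t^{-1}\ln(R+\tau t)$ is $(1+1/R)/(R+\tau t)\in(0,2]$. Taking $t=2$ gives $c(0)\ge(\ln5)/4>0.4$. Since $R^2=(1+\tau t)^2+(1-\tau^2)t^2$,
$$R+\tau t\le1+2\tau t+\tfrac12(1-\tau^2)t^2,\qquad\text{while}\qquad e^{2\tau t}\ge1+2\tau t+2\tau^2t^2 .$$
Both are equalities up to $O(t^3)$ as $t\to0$. Comparing the quadratic terms proves the last claim. ∎

Let $\sigma$ be the uniform probability measure on the unit sphere. Let $\Psi(x)$ be the measure of a cap of angular radius $\arcsin x$. It is proportional to $\int_0^xt^{d-2}(1-t^2)^{-1/2}dt$, so
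$$\Psi(x)/x^{d-1}\text{ is increasing on }(0,1]\text{ and lies in }[1/(2d),\,1/2].\tag{1}$$
The lower bound follows from the limit at zero, which is $\mathrm{vol}(\mathbb B^{d-1})/(d\,\mathrm{vol}(\mathbb B^d))$.

We use three classical facts.

- **Urysohn's inequality** [22]. A compact set $K\subset\mathbb R^d$ satisfies $(\mathrm{vol}\,K/\mathrm{vol}\,\mathbb B)^{1/d}\le\int\max_{z\in K}\langle z,u\rangle\,\sigma(du)$.
- **Maurey's lemma.** A convex combination of points of $\mathbb B$ is within $J^{-1/2}$ of an average of $J$ of them, with repetitions allowed. To see this, sample $J$ points according to the coefficients and bound the variance.
- **Relative Vapnik–Chervonenkis bounds** (a consequence of [8, Theorem 5.1]). Consider a class of sets of VC dimension at most $d+1$, each of probability $p$. Among $T$ independent samples, every set in the class contains between $pT/2$ and $2pT$ points, except with probability at most $8(2T+1)^{d+1}e^{-pT/16}$.

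### A.2 Proof of Theorem 3.2

For $z=(x,y)$, write $g(z;\theta)=x(y-\theta^\top x)$. For every $\theta$,
$$\sum_iw_ig(z_i;\theta)-\lambda\theta=H(\bar\theta-\theta).\tag{2}$$
Applying this to two datasets at $\theta=\bar\theta$ gives
$$\bar\theta'-\bar\theta=(H')^{-1}\sum_iw_i\big(g(z_i';\bar\theta)-g(z_i;\bar\theta)\big).\tag{3}$$

**Lemma A.2.** We have $\|\bar\theta\|\le\rho$. If $\|\theta\|\le\rho$, then every record $z$ satisfies $\|g(z;\theta)+\beta\theta\|\le\kappa$.

*Proof.* Let $X$ have rows $\sqrt{w_i}x_i^\top$. Its singular values lie in $[0,1]$, so
$$\|(X^\top X+\lambda I)^{-1}X^\top\|\le\max_{0\le s\le1}\frac s{s^2+\lambda}=\rho .$$
The vector $(\sqrt{w_i}y_i)_i$ has norm at most one. This proves the first claim.

The quantity $\|g(z;\theta)+\beta\theta\|$ is convex in $\theta$, convex in $y$, and convex in $x$ along directions orthogonal to $\theta$. It is also unchanged by $(x,y)\mapsto(-x,-y)$. So we may assume $\theta=\rho e_1$, $\|x\|=1$ and $y=1$. The number $\alpha_0$ solves $2\rho\alpha_0^2+\alpha_0=\rho$, which gives $\beta\rho=\alpha_0(1+\rho\alpha_0)$. With $\alpha=-\langle x,e_1\rangle$, the squared norm is
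$$(1+\rho\alpha)^2-2\beta\rho\,\alpha(1+\rho\alpha)+\beta^2\rho^2=\kappa^2-\rho\alpha_0(\alpha-\alpha_0)^2\le\kappa^2.\qquad∎$$

For $v\in\mathbb B$ orthogonal to $e_1$, define the record $z(v)=(-\alpha_0e_1+\sqrt{1-\alpha_0^2}\,v,\ 1)$.

**Lemma A.3.** Suppose all records equal $(s_\lambda e_1,1)$, apart from records of the form $z(\cdot)$ with total weight at most $\delta$. If records of total weight $W$ change from $z(v)$ to $z(v')$, then
$$\bar\theta'-\bar\theta=\frac{\kappa W}\lambda\big(v'-v+O(\delta)\big).$$
The implied constant depends only on $\lambda$.

*Proof.* In both datasets, $H=\lambda I+s_\lambda^2e_1e_1^\top+O(\delta)$ in operator norm, and $\sum_iw_ix_iy_i=s_\lambda e_1+O(\delta)$. Hence $\bar\theta=\rho e_1+O(\delta)$, and the changed records have residual $1+\rho\alpha_0+O(\delta)$. Thus $g(z(v');\bar\theta)-g(z(v);\bar\theta)=\kappa(v'-v)+O(\delta)$. Now apply (3). ∎

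The upper bound in Theorem 3.2 follows from (3), Lemma A.2 and $H'\succeq\lambda I$. Sharpness follows from Lemma A.3 with $\delta=W=w_i$, $\|v\|=1$ and $v'=-v$. ∎

### A.3 Analysis of Algorithm 1

Condition (F1) implies $0\le\mathbb E\,\omega_i\le1$ and $\mathbb E\,\omega_i^2\le1$. Feasible pairs exist, by taking $\omega=0$ with $q$ and $\zeta$ large. The minimum defining $\phi_h$ is attained, since the admissible moments form a compact set. Put $R(\zeta,q)=\sqrt{\zeta^2+2\tau\zeta q+q^2}$.

**Sensitivity of the score.**

**Lemma A.4.** If $h,h'$ differ only in entry $i$, then $|\phi_h(o)-\phi_{h'}(o)|\le a_i$. Also, $\phi_h$ is $3.5$-Lipschitz in $o$.

*Proof.* Let $\omega$ witness $(\zeta,q)$ for $h$. We check that replacing $\omega_i$ by $0$ gives a witness of $(\zeta,q+a_i)$ for $h'$. Conditions (F1) and (F2) are immediate. The new residual is $z_\omega+a_i\omega_ih_i$. By (F3) and (F4), its second moment is at most
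$$R(\zeta,q)^2+2a_i(\tau\zeta+q)+a_i^2=R(\zeta,q+a_i)^2 .$$
The left side of (F4) becomes zero for $j=i$. For $j\ne i$, it increases by $a_i\mathbb E[\omega_i\omega_j]\langle h_i,h_j\rangle\le a_i$. This proves the first claim.

If $o$ moves by a distance $\ell$, then $\|z_\omega\|_{L^2}$ and the left side of (F4) increase by at most $\ell$. Since $\partial_\zeta R+\partial_qR=(1+\tau)(\zeta+q)/R\ge1$, the pair $(\zeta+\ell,q+\ell)$ is feasible. The objective increases by at most $(1+m/r)\ell\le3.5\,\ell$. ∎

**Level sets.** Define
$$\psi_h(z)=\phi_h\Big(\sum_ia_ih_i+z\Big),\qquad \psi_0(z)=m\ln\max(1,\|z\|/r).$$
For $s\ge0$, let $K_s=\{\psi_h\le s\}$, $r_s=re^{s/m}$ and $V_s=\mathrm{vol}(r_s\mathbb B)$. Note that $r_s\ge e\,c(\tau)s\ge s$.

Call a unit vector $u$ *typical* if $|\langle u,h_i\rangle|\le\tau$ for all $i$. By (1) and $\tau\ge\tau_{n,d}$, the other directions have measure at most $n(1-\tau^2)^{(d-1)/2}\le d^{-2}$. Let $C=\mathrm{conv}(0,-h_1,\dots,-h_n)$.

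**Lemma A.5.**

(a) Each $z\in K_s$ lies within distance $r_s-\tau q$ of $qC$, for some $q\in[0,s]$.

(b) If $z/\|z\|$ is typical, then $\psi_h(z)=\psi_0(z)$.

(c) $K_s\subseteq2r_s\mathbb B$ and $\mathrm{vol}\,K_s\le e^{1/d}V_s$.

*Proof.* Take an optimal pair $(\zeta,q)$ for $z\in K_s$, with witness $\omega$. Then
$$z=\mathbb E\,z_\omega-\sum_ia_i(1-\mathbb E\,\omega_i)h_i\in R(\zeta,q)\mathbb B+qC .$$
By the definition of $c$ and because $\zeta\ge r=c(\tau)m$,
$$R(\zeta,q)+\tau q\le\zeta e^{c(\tau)q/\zeta}\le\zeta e^{q/m}\le r_s .$$
This proves (a). It follows that every $z\in K_s$ satisfies
$$\langle z,u\rangle\le r_s\ \text{ for typical }u,\qquad\langle z,u\rangle\le r_s+s\le2r_s\ \text{ for every unit }u.\tag{4}$$

For (b), applying (4) with $u=z/\|z\|$ and $s=\psi_h(z)$ gives $\psi_h(z)\ge\psi_0(z)$. The witness $\omega\equiv\mathbf 1$, with $q=0$ and $\zeta=\max(r,\|z\|)$, gives the reverse inequality.

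For (c), the inclusion follows from (4). Urysohn's inequality and (4) give $\mathrm{vol}\,K_s\le(1+d^{-2})^dV_s$. ∎

Let $I_h=\int e^{-\psi_h}=\int_0^\infty e^{-s}\,\mathrm{vol}\,K_s\,ds$ and $I_0=\int e^{-\psi_0}=\int_0^\infty e^{-s}V_s\,ds$. Lemma A.5 gives
$$(1-d^{-2})I_0\le I_h\le e^{1/d}I_0.\tag{5}$$

Put $\xi=\min(1,a_1,\dots,a_n)/d$. We prove privacy and accuracy for any sampler whose density is everywhere within a factor $e^{\pm\xi}$ of $e^{-\phi_h}/I_h$.

**Privacy.** Let $h,h'$ differ in entry $i$. Their weighted sums differ by at most $2a_i$, so Lemma A.4 gives $|\psi_h-\psi_{h'}|\le8a_i$.

Let $A$ be the cone over the directions that are atypical for $h$ or for $h'$. Outside $A$, both $\psi_h$ and $\psi_{h'}$ equal $\psi_0$. Using (5) and $d\ge20$,
$$\int_Ae^{-\psi_h}\le\big(e^{1/d}-1+2d^{-2}\big)I_0\le\frac{1.2}dI_h .$$
Therefore $I_{h'}/I_h-1\le(1.2/d)(e^{8a_i}-1)$. By (5), this quantity is also at most $1.2/d$. Since $\min(e^x-1,1)\le x/\ln2$ for $x\ge0$, we obtain $\ln(I_{h'}/I_h)\le14a_i/d$.

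The privacy loss of point $i$ is thus at most $a_i+14a_i/d+2\xi\le\varepsilon_i$.

**Accuracy.** The part of $K_s$ in typical directions lies in $r_s\mathbb B$. The rest lies in $2r_s\mathbb B$ and has volume at most $(e^{1/d}-1+d^{-2})V_s\le1.1V_s/d$. Hence $\int_{K_s}\|z\|^2dz\le(1+4.4/d)\,r_s^2V_s$. Integrating against $e^{-s}ds$ and using (5),
$$\mathbb E\Big\|o-\sum_ia_ih_i\Big\|^2\le e^{\xi}\,\frac{1+4.4/d}{1-d^{-2}}\;r^2\,\frac{m-d}{m-d-2}\le\Big(1+\frac7d\Big)\Big(1+\frac2{\sqrt d}\Big)r^2 .$$
Dividing by $(\sum_ia_i)^2$ gives the first bound in Theorem 3.4.

**Running time.**

**Lemma A.6.** Such a sampler exists with the expected running time stated in Remark 3.1.

*Proof.* We first build a test that accepts $(z,s)$ if $\psi_h(z)\le s-\xi$ and rejects it if $\psi_h(z)>s$. For each multiple $q$ of $\xi/2$ in $[0,s]$, set $\zeta=re^{(s-q)/m}$. Maximize the smallest slack in (F2)–(F4) over all first and second moments satisfying (F1). This is a semidefinite program over an explicit bounded body with nonempty interior. It can be solved to accuracy $\xi^2/16$ in polynomial time [16]. Accept if some computed value is at least $\xi^2/8$.

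Acceptance implies that a pair with objective $s$ is feasible. Conversely, suppose $(\zeta_0,q_0)$ is feasible with objective at most $s-\xi$. A grid point $q\in[q_0+\xi/2,q_0+\xi]$ then has $\zeta\ge\zeta_0$ and slack at least $\xi^2/4$. So the test is correct.

Next, let $J=\lceil\tau^{-2}\rceil$. List the points $(js/d)\bar v$, where $0\le j\le d$ and $\bar v$ is an average of $J$ of the vectors $0,-h_1,\dots,-h_n$. With multiplicity, the list has $\Lambda=(d+1)(n+1)^J$ entries. By Lemma A.5(a), Maurey's lemma and $s\le r_s$, the balls of radius $(1+1/d)r_s$ around these points cover $K_s$.

We sample from this cover by the method of Karp, Luby and Madras [20], repeating the following until a point is kept:

1. Draw $s$ with density proportional to $e^{-s}V_s$. This is the exponential law with rate $1-d/m$.
2. Choose one of the $\Lambda$ balls uniformly, and draw $z$ uniformly from it.
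3. If the test accepts $(z,s)$, keep $z$ with probability one over the number of balls containing it.

Return $o=\sum_ia_ih_i+z$. The density of $z$ is proportional to $\int_0^\infty e^{-s}\mathbf 1[\text{the test accepts }(z,s)]\,ds$. This integral lies between $e^{-\xi}e^{-\psi_h(z)}$ and $e^{-\psi_h(z)}$, as required.

By (5), each round succeeds with probability at least $e^{-\xi}I_h/(e\Lambda I_0)\ge1/(4\Lambda)$. The cost of a round is polynomial in $\Lambda$, $s$, $1/\xi$ and the input length, and the moments of $s$ are polynomial in $d$. ∎

### A.4 Analysis of Algorithm 2

**Privacy.** Step 1 is $\gamma\varepsilon$-PDP by Theorem 3.2. Given $\tilde\theta$, each $h_i$ depends only on record $i$, and it lies in $\mathbb B$ by Lemma A.2. So Step 2 is $(1-2\gamma)\varepsilon$-PDP. Changing record $i$ changes $H$ by at most $w_i$ in operator norm, and hence changes $H^{-1}$ by at most $w_i/\lambda^2$. Given $\tilde\theta$ and $\hat g$, Step 3 is therefore $\gamma\varepsilon$-PDP. Composition completes the proof of Theorem 3.3. ∎

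**Accuracy.** By (2), $\hat g=H(\bar\theta-\tilde\theta)+\kappa(\hat h-\bar h)$. Hence
$$\hat\theta-\bar\theta=\kappa H^{-1}(\hat h-\bar h)+Z_2.\tag{6}$$
Put $U=\kappa d/(\lambda S)$. The first term of (6) has $L^2$ norm at most $(c(\tau)+O(\gamma+d^{-1/2}))U$.

Since $\bar\theta\in\rho\mathbb B$, we have $\|\tilde\theta-\bar\theta\|\le\|Z_1\|$. Together with $\|H\|\le1+\lambda$, this gives $\|\hat g\|_{L^2}=O((1+\lambda)U/\gamma)$. Therefore
$$\|Z_2\|_{L^2}=O\Big(\frac{(1+\lambda)d}{\gamma^2\lambda^2S}\,U\Big)=O(\gamma U).$$
This completes the proof of Theorem 3.4. ∎

### A.5 A lower bound for sums

The symbols $r$, $y$ and $z$ are local to this subsection.

**Proposition A.7.** Fix $\tau\in[0,1)$ and $0<c'<c(\tau)$. There is a constant $b>0$ with the following property. Let $d,N\to\infty$, and if $\tau>0$ suppose that $\limsup N^{-2/d}<1-\tau^2$. Let $M$ take $N$ unit vectors of $\mathbb R^d$ and be $bd$-DP with respect to each. Then
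$$\inf_{v_1,\dots,v_N}\Pr\Big[\Big\|M(v)-\sum_jv_j\Big\|\le c'/b\Big]\to0 .$$

*Proof.* Permuting the input at random preserves privacy and cannot decrease the infimum. So we may assume that $M$ is symmetric. We use random inputs, and fill unused positions with a fixed unit vector. Let $Z$ be the error of $M$ and let $r=c'/b$.

**The case $\tau=0$.** Choose $t>0$ and an integer $T$ such that $t'=t-2/\sqrt T$ is positive and $c't<\frac12\ln(1+t'^2)$. Set $b=c't$, so that $r=1/t$.

Draw $v_1,\dots,v_T$ independently from $\sigma$. With probability $1-o(1)$, their Gram matrix has norm at most 2. If in addition $\|Z\|\le r$, then at least half of them satisfy $|\langle v_j,Z\rangle|\le2r/\sqrt T$. For such $j$, the vector $Z+v_j$ has component at least $rt'$ along $v_j$ and at most $r$ orthogonal to it. So $v_j$ lies in the cap of angular radius $\arcsin\big((1+t'^2)^{-1/2}\big)$ around the direction of $Z+v_j$.

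By symmetry, $\Pr[\|Z\|\le r]$ is at most $o(1)$ plus twice the probability of this cap event for $j=1$. The vector $Z+v_1$ is the output minus the sum of the other inputs. Replacing the first input of $M$ by a fixed vector changes probabilities by a factor of at most $e^{bd}$, and makes this difference independent of $v_1$. By (1),
$$\Pr[\|Z\|\le r]\le o(1)+e^{c'td}(1+t'^2)^{-(d-1)/2}\to0 .$$

**The case $\tau>0$.** Choose $t>0$ and an integer $k\ge1/\tau$ such that
$$c't<\ln L,\qquad L=\sqrt{1+2\tau t+t^2}+(\tau-1/k)\,t .$$
Set $b=c't/k$, so that $r=k/t$. A *$\tau$-cap* is a cap of angular radius $\arccos\tau$. Let $p=\Psi(\sqrt{1-\tau^2})$ be its measure, and let $T=\lfloor N/(k+1)\rfloor$.

Draw $v_1,\dots,v_T$ and $u_1,\dots,u_{k+T}$ independently from $\sigma$. Let $W$ consist of $k$ copies of each of $v_2,\dots,v_T$, the vectors $-u_{k+1},\dots,-u_{k+T}$, and the filler. We compare two inputs that differ in $k$ positions:
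$$A=(W,v_1,\dots,v_1),\qquad A'=(W,-u_1,\dots,-u_k).$$
In both cases, let $Y$ be the output of $M$ minus the sum of $W$.

Let $G_1$ be the event that every $\tau$-cap contains at least $pT/2$ of the $v_j$. Let $G_2$ be the event that every $\tau$-cap contains at most $2pT$ of $u_{k+1},\dots,u_{k+T}$. By (1) and the hypothesis, $T$ is at least exponential in $d$ and $pT\ge T^{\Omega(1)}$. The Vapnik–Chervonenkis bound shows that both events have probability $1-o(1)$.

*Step 1: on input $A$, the error is aligned with many of the $v_j$.* Define
$$\mathcal V(y)=\{v:\ \|v\|=1,\ \|y-kv\|\le r,\ \langle v,y-kv\rangle\ge\tau\|y-kv\|\}.$$
On input $A$ we have $Y=Z+kv_1$. On $G_1$, at least a fraction $p/2$ of the $v_j$ satisfy $\langle v_j,Z\rangle\ge\tau\|Z\|$. By symmetry,
$$\Pr\nolimits_A[\|Z\|\le r,\,G_1,\,G_2]\le\frac2p\Pr\nolimits_A[v_1\in\mathcal V(Y),\,G_2].\tag{7}$$

Suppose $v\in\mathcal V(y)$ and put $\zeta=\|y-kv\|$. Then $\|y\|^2\ge\zeta^2+2\tau k\zeta+k^2$. In particular, $\|y\|\ge\max(k,\zeta)$. Since $k\ge t\zeta$, we also have $\|y\|+\tau k-1\ge L\zeta$. The angle between $v$ and $y$ is acute, and the component of $y$ orthogonal to $v$ has norm at most $\zeta\sqrt{1-\tau^2}$. So the sine of this angle is at most $\sqrt{1-\tau^2}\,\min\{1,(\|y\|+\tau k-1)/(L\|y\|)\}$. By (1),
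$$\sigma(\mathcal V(y))\le p\left(\frac{\|y\|+\tau k-1}{L\|y\|}\right)^{d-1}.\tag{8}$$

*Step 2: on input $A'$, aligned sequences are rare.* For $y\in\mathbb R^d$, write $y_l=y+u_1+\dots+u_l$. Let $E(y,u)$ be the condition that, for each $l=1,\dots,k$, we have $y_l\ne0$ and $\langle u_l,y_l\rangle\ge\tau\|y_l\|$.

On input $A'$ with $y=Y$, the vector $y_k$ is the error of $M$. Conditionally on this error and on the unordered collection $u_1,\dots,u_{k+T}$, their order is uniform. On $G_2$ and for large $d$, each $\tau$-cap contains at most $2pT+k\le3pT$ members of the collection. Given $y_k$, condition $E$ then leaves at most $3pT$ choices for $u_k$. Each choice determines $y_{k-1}$ and leaves at most $3pT$ choices for $u_{k-1}$, and so on. There are at least $T^k$ ordered $k$-tuples in total, so
$$\Pr\nolimits_{A'}[E(Y,u),\,G_2]\le(3p)^k.\tag{9}$$

*Step 3: a distribution supported on aligned sequences.* For $s=\|y\|\ge k$, define
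$$s^+=\tau+\sqrt{s^2-1+\tau^2},\qquad\ell=\tau s^+-1,\qquad\mathcal U(y)=\{u:\|u\|=1,\ \ell\le\langle u,y\rangle\le\ell+s\sqrt{2/d}\}.$$
Direct calculation gives
$$s^+\ge s+\tau-1/k\ge s,\qquad\ell\ge0,\qquad s^2-\ell^2=(1-\tau^2)(s^+)^2,\qquad s^2+2\ell+1=(s^+)^2 .$$
If $u\in\mathcal U(y)$, then $y+u$ has component at least $\tau s^+$ along $u$ and at most $\sqrt{1-\tau^2}\,s^+$ orthogonal to it. Thus $\langle u,y+u\rangle\ge\tau\|y+u\|$. Moreover,
$$(s^+)^2\le\|y+u\|^2\le(s^+)^2\big(1+2\sqrt{2/d}\big).$$

By (1), the cap $\{u:\langle u,y\rangle\ge\ell\}$ has measure at least $p(s^+/s)^{d-1}$. Its part outside $\mathcal U(y)$ is empty or a smaller cap, whose angular radius has squared sine at most $1-2/d$ times as large. By (1) again, that part has at most half of the measure. So for each $u\in\mathcal U(y)$,
$$\sigma(\mathcal U(y))\ge\frac p2\,e^{-\sqrt{2d}}\big(\|y+u\|/\|y\|\big)^{d-1}.$$

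Starting from $y_0=y$, draw each $u_l$ uniformly from $\mathcal U(y_{l-1})$. Let $Q(y,u)$ be the resulting density with respect to $\sigma^k$. The last bound telescopes, and $\|y_k\|\ge\|y\|+\tau k-1$. Combining this with (8),
$$\sigma(\mathcal V(y))\,Q(y,u)\le p\,\big(2e^{\sqrt{2d}}/p\big)^k\,L^{-(d-1)}\,\mathbf 1[E(y,u)].\tag{10}$$
For $\|y\|<k$ the set $\mathcal V(y)$ is empty, and we put $Q=0$.

*Step 4: applying privacy.* Fix $W$. Let $\mu_v$ be the law of $Y$ on input $A$ with $v_1=v$. Let $\mu_u'$ be its law on input $A'$ with $(u_1,\dots,u_k)=u$. Privacy gives $\mu_v\le e^{kbd}\mu_u'$ for all $v$ and $u$. Since $Q(y,\cdot)$ integrates to one whenever $\mathcal V(y)$ is nonempty,
$$\begin{aligned}\Pr\nolimits_A[v_1\in\mathcal V(Y)\mid W]&=\iiint\mathbf 1[v\in\mathcal V(y)]\,Q(y,u)\,\mu_v(dy)\,\sigma(dv)\,\sigma^k(du)\\&\le e^{kbd}\iint\sigma(\mathcal V(y))\,Q(y,u)\,\mu'_u(dy)\,\sigma^k(du).\end{aligned}$$
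The event $G_2$ depends only on $W$. Averaging over it and using (7), (9) and (10),
$$\Pr\nolimits_A[\|Z\|\le r]\le o(1)+2\big(6e^{\sqrt{2d}}\big)^k\,e^{c'td}\,L^{-(d-1)}\to0.\qquad∎$$

### A.6 Proofs of Theorem 3.6 and Corollary 3.7

As before, $U=\kappa d/(\lambda S)$. Let $\Pi$ be the orthogonal projection onto $e_1^\perp$.

**Part (a), upper bound.** Apply Theorem 3.4 with $\tau=\tau_{n,d}$. Under Assumption 3.5, $\gamma\to0$ and $\tau_{n,d}-\sqrt{1-n^{-2/d}}\to0$. Lemma A.1 gives the claim.

**Part (a), lower bound.** Suppose the claim fails. Pass to a subsequence on which $\sqrt{1-n^{-2/d}}\to\tau_\infty$ and some $\varepsilon$-PDP algorithm $M$ has worst-case error at most $c_1U$, for a constant $c_1<c(\tau_\infty)$.

If $\tau_\infty=0$, let $\tau=0$. Otherwise choose $\tau\in(0,\tau_\infty)$ with $c(\tau)>c_1$. Fix $c'\in(c_1,c(\tau))$ and take $b$ from Proposition A.7. Choose $b_1<b$ with $c_1/b_1<c'/b$.

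Let $N=\lfloor(S/d)/\ln(S/d)\rfloor$, which tends to infinity. Assumption 3.5 gives $\ln S=\ln n+o(d)$, so $N^{-2/(d-1)}\to1-\tau_\infty^2$. Since $\max_i\varepsilon_i=o(d)$, we can greedily form $N$ disjoint blocks of data points, each with total budget $b_1d+o(d)$. Their combined weight is $o(1)$.

Given unit vectors $v_1,\dots,v_N\in e_1^\perp$, let $D(v)$ assign the record $z(v_j)$ to every point of block $j$. It assigns $(s_\lambda e_1,1)$ to all other points. By Lemma A.3, the statistic
$$\Gamma(v)=\sum_jv_j-\frac{\Pi\bar\theta(D(v))}{b_1U}$$
changes by $o(1)$, uniformly, when one $v_j$ changes. So $\Gamma(v)+Z_0$ is $\frac12(b-b_1)d$-DP for a Laplace vector $Z_0$ in $e_1^\perp$ with $\|Z_0\|_{L^2}=o(1)$. Define
$$M'(v)=\frac{\Pi M(D(v))}{b_1U}+\Gamma(v)+Z_0 .$$
By composition, $M'$ is $b(d-1)$-DP for large $d$. As an estimate of $\sum_jv_j$, its $L^2$ error is at most $c_1/b_1+o(1)$. By Markov's inequality, its error is at most $c'/b$ with probability bounded away from zero, uniformly in $v$. This contradicts Proposition A.7 in dimension $d-1$.

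**Part (a), excess loss.** The excess loss of $\hat\theta$ is $\|H^{1/2}(\hat\theta-\bar\theta)\|^2\ge\lambda\|\hat\theta-\bar\theta\|^2$, which gives the lower bound. For the upper bound, (6) gives
$$\|H^{1/2}(\hat\theta-\bar\theta)\|\le\frac{\kappa}{\sqrt\lambda}\|\hat h-\bar h\|+\sqrt{1+\lambda}\,\|Z_2\|.$$
The right side has $L^2$ norm at most $\sqrt\lambda\,(c(\tau_{n,d})+o(1))U$.

**Part (b).** By Theorem 3.2, adding $\mathrm{Lap}(2\kappa/(\lambda S))$ is $\varepsilon$-PDP. Its error is $(2+o(1))U$.

For the converse, give point 1 the record $z(v)$ or $z(-v)$, and give all other points $(s_\lambda e_1,1)$. By symmetry, the difference of the two solutions is parallel to $v$, and its signed length is a continuous function of $\|v\|$. By Lemma A.3, as $v$ varies these differences fill a ball in $e_1^\perp$ of radius $\Delta=(2-o(1))\kappa w_1/\lambda$. Hence translating $\Pi Z$ by any vector of this ball changes its law by a factor of at most $e^{\varepsilon_1}$.

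Adding an arbitrarily small independent Gaussian preserves this property. We may therefore assume that $\Pi Z$ has a continuous density $f$, so that $f(z)\le e^{\varepsilon_1}f(z+\Delta z/\|z\|)$ for all $z\ne0$. The map $z\mapsto z+\Delta z/\|z\|$ is injective, with Jacobian $(1+\Delta/\|z\|)^{d-2}$. Jensen's inequality and a change of variables give
$$\Big(1+\frac\Delta{\mathbb E\|\Pi Z\|}\Big)^{d-2}\le\mathbb E\Big(1+\frac\Delta{\|\Pi Z\|}\Big)^{d-2}\le e^{\varepsilon_1}.$$
Since $\varepsilon_1=o(d)$, we conclude that $\mathbb E\|Z\|\ge(1-o(1))\Delta d/\varepsilon_1=(2-o(1))U$. ∎

**Corollary 3.7.** The hypotheses imply $n\le\|\varepsilon\|^2/\min_i\varepsilon_i^2=e^{o(d)}$, so $\tau_{n,d}\to0$.

Since $\theta_P$ is a limit of empirical Ridge solutions, $\|\theta_P\|\le\rho$. The vectors $g(z_i;\theta_P)-\lambda\theta_P$ are independent and centered. By Lemma A.2, each has second moment at most $\kappa^2$. Equation (2) now gives $\|\bar\theta-\theta_P\|_{L^2}\le\kappa\|\varepsilon\|/(\lambda S)=o(U)$. The upper bound follows from Theorem 3.4.

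For the lower bound, use the reduction of part (a) with $\tau=0$. Let $P_v$ put mass $b_1d/S$ on each $z(v_j)$ and the rest on $(s_\lambda e_1,1)$. Sampling from $P_v$ amounts to assigning the data points to blocks at random, independently of $v$.

Each block has expected budget $b_1d$, and the variances of these budgets sum to at most $\|\varepsilon\|^2=o(d^2)$. So with probability $1-o(1)$, all blocks have budget $b_1d+o(d)$. Let $D(v)$ be the sample conditioned on this event. Conditioning increases the mean squared error of $M$ by a factor of at most $1+o(1)$, and $v\mapsto M(D(v))$ is $(b_1d+o(d))$-DP.

Finally, $\theta_{P_v}$ is itself a weighted Ridge solution, so Lemma A.3 applies to it. Using $\theta_{P_v}$ in place of $\bar\theta(D(v))$ in $\Gamma$ gives the same contradiction. ∎
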